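# Transient profit and convergence speed of economic MPC with parameter-varying storage functions in the long-horizon limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic model predictive control (EMPC) can be made to converge to a steady-state by imposing dissipation inequalities whose storage function parameters are decision variables. This paper asks how much such a controller earns before it converges, and how long this takes. The horizon $N$ tends to infinity, the storage functions are scaled by $N$, and controllability and terminal conditions are assumed. The plan is updated every $M$ steps, where either $1\ll M\ll N$, or $M$ is fixed and the efficient regimes form a regular family of $M$-periodic orbits. While additional horizon has positive value, elapsed time and profit are asymptotically enclosed by explicit integrals, which coincide under a differentiability condition.

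Let $\phi(y)$ be the best average profit at storage consumption rate $y$. If $\phi$ is strictly concave on $[0,y_0]$ and the storage limits do not obstruct it, the storage follows $Ny_0e^{-t/N}$ and the total profit is $N\int_0^{y_0}\phi(y)\,dy/y$, up to $o(N)$. The results apply to the one-step controller in the example of Dong, Angeli and Strbac. For small initial storage, they also determine when the condition imposed there for stability reduces the profit to leading order.

## 1 Introduction

Many plants earn more when they oscillate than when they rest. Economic model predictive control (EMPC) optimises operating cost directly, so it may find and sustain such oscillations. Strict dissipativity excludes them and yields stability of the best steady-state [1, 3]. Without it, convergence has to be enforced, for instance by modifying the cost [2] or by average constraints [10].

Dong, Angeli and Strbac [4] enforce convergence by imposing the dissipation inequality as a constraint, with storage function parameters chosen by the optimiser. They prove convergence, and they prove stability when all storage functions vanish at the equilibrium. The purpose of varying the parameters is to earn more during the transient. However, that benefit and its trade-off with convergence speed are shown only in simulations. The performance theorem of [4] concerns the asymptotic average, to which the transient contributes nothing.

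Non-averaged performance estimates are known under strict dissipativity with respect to a steady-state [7, 8], also with transient average constraints [12], and with respect to a periodic orbit [9]. In those works the controller approaches the optimal regime. In [4] it must leave the optimal regime, and these estimates do not apply. To our knowledge, the resulting transient has not been computed. This paper computes it for long horizons and proportionally large storage, under the standing Assumptions 1, 2 and 5. The contributions are the following.

- The value of additional horizon is bounded below in terms of the periodic orbits of the plant. For long update intervals this needs no convexity, smoothness or dissipativity (Proposition 7). For a fixed update interval it needs the periodicity condition of Assumption 9 (Proposition 10).
- In both cases, closed-loop time and profit are bounded from both sides at storage levels where additional horizon has positive value. The bounds agree when an associated convex function is differentiable (Theorem 11).
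- For a strictly concave profit frontier that the storage limits do not obstruct, the storage decays at rate $1/N$, whatever the plant and cost. The total profit then has a closed form (Corollary 12).

Several ideas are borrowed. Comparing two horizons by inserting steps into an optimal plan is standard in EMPC [6]. Multi-step implementation, and the possible failure of one-step implementation for periodic regimes, come from [11]; see also [13]. Replacing fast motions by their averages is classical for open-loop singularly perturbed problems [5]. Rolling plans for an exhaustible resource have been studied in economics [14], and for a static concave profit it is elementary that such a planner spends $1/N$ of the stock per period. Here the plant has dynamics, the stock can be recharged, and its capacity depends on the state.

Section 2 gives the setting, and Section 3 formulates the controller and two tools for comparing plans. Section 4 analyses the closed loop. Section 5 treats the example of [4], and Section 6 concludes.

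*Notations:* We write $s^+=\max\{s,0\}$. The letter $C$ denotes constants that depend only on the problem data, and in particular not on $N$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$.

## 2 Preliminaries

### 2.1 Problem description

Consider
$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathbb Z\subseteq\mathbb X\times\mathbb U,$$
where $\mathbb X$ and $\mathbb Z$ are compact, and $f:\mathbb Z\to\mathbb X$ and the stage cost $\ell:\mathbb Z\to\mathbb R$ are continuous. The target is a steady-state $(x^s,u^s)\in\mathbb Z$. We only require that no admissible input holding the state at $x^s$ is cheaper than $u^s$.

Let $\rho:\mathbb X\to\mathbb R$ be continuous and positive definite with respect to $x^s$. Define the *profit* and the *drain* by
$$g(x,u)=\ell(x^s,u^s)-\ell(x,u),\qquad d(x,u)=g(x,u)+\rho(x).$$
Note that $g\le d$. Along a sequence we write $g_k=g(x_k,u_k)$ and $d_k=d(x_k,u_k)$.

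A family of storage functions $\lambda:\Theta\times\mathbb X\to\mathbb R$ has the envelopes
$$\underline h(x)=\min_{\theta\in\Theta}\lambda(\theta,x),\qquad h(x)=\max_{\theta\in\Theta}\lambda(\theta,x).$$

**Assumption 1.** The set $\Theta$ is compact and connected, $\lambda$ is continuous, $\underline h\le0\le h$, and $\underline h(x^s)=0$.

After adding a constant, this holds for polynomials in $x-x^s$ with coefficients in a symmetric box.

A *trajectory* of length $n$ is a sequence $(x_k,u_k)\in\mathbb Z$, $0\le k<n$, with $x_{k+1}=f(x_k,u_k)$. Its *height* is $\min_{k<n}h(x_k)$.

**Assumption 2.** There is $m\ge1$ such that, for all $x\in\mathbb X$ and $(x',u')\in\mathbb Z$, some trajectory of length $m$ from $x$ to $f(x',u')$ has height at least $\min\{h(x),h(x')\}$.

For constant $h$ this is finite-time controllability.

### 2.2 The yield of storage

A *cycle* $\gamma$ is a trajectory with $n\ge1$ and $x_n=x_0$. We write $g(\gamma)$ and $d(\gamma)$ for its mean profit and mean drain, and $h(\gamma)$ for its height. Let $g^*=\sup_\gamma g(\gamma)$.

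**Definition 3.** For $v\in\mathbb R$ and $c\ge0$, the *yield* is
$$p(v,c)=\sup\left\{\frac{g(\gamma)-c}{d(\gamma)}\;:\;h(\gamma)\ge v,\ g(\gamma)>c\right\},\qquad \sup\emptyset=0 .$$
For $\tau>0$ and $y\ge0$, let
$$w_\tau(y)=\min_{c\ge0}\Big\{\tau c+\int_0^y p(v,c)\,dv\Big\},\tag{1}$$
and let $\hat c_\tau(y)$ be the smallest minimiser. The subscript is omitted when $\tau=1$.

The yield is the best profit per unit of storage when each time step is charged $c$. It lies in $[0,1]$, is nonincreasing in both arguments, is convex and continuous in $c$, and vanishes for $c\ge g^*$.

Consequently $\hat c\le g^*$. Also $\hat c$ is nondecreasing, because increasing $y$ adds a nonincreasing function of $c$ to the objective in (1). The function $w$ is concave, nondecreasing and 1-Lipschitz, with $w(0)=0$. Using $\hat c(y)$ as a candidate at $y'$ gives
$$w(y')\le w(y)+(y'-y)\,p(y,\hat c(y)).\tag{2}$$
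Hence $w'(y)=p(y,\hat c(y))$ almost everywhere.

**Lemma 4.** For all $c\ge0$, every trajectory of length $n$ and height at least $v$ satisfies
$$\sum_{k<n}g_k\le cn+p(v,c)\sum_{k<n}d_k+C .$$

**Proof.** The cases $c\ge g^*$ reduce to $c=g^*$, and the case $n\le1$ is trivial. Put $p=p(v,c)$. Every cycle of height at least $v$ satisfies $g(\gamma)-p\,d(\gamma)\le c$. This follows from the definition if $d(\gamma)\ge0$, and from $g\le d$ and $p\le1$ otherwise.

Delete the first and last steps of the trajectory. By Assumption 2, join $x_{n-1}$ to $x_1=f(x_0,u_0)$ in $m$ steps at height at least $v$. Apply the inequality to the resulting cycle. Only $m+2$ bounded terms have changed. ∎

## 3 Economic MPC with terminal constraints

### 3.1 Algorithm formulation

We use the controller of [4] with horizon $N$ and storage functions $N\lambda$. For a linear parametrisation this amounts to using the parameter set $N\Theta$.

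The parameters enter only through the *level* $z=N\lambda(\theta,x)$. Since $\Theta$ is connected, the level can take any value between $N\underline h(x)$ and $Nh(x)$. Accordingly, a *plan* of length $n$ from $(x,z)$ is a trajectory together with levels such that $(x_0,z_0)=(x,z)$ and
$$z_{k+1}\le z_k-d_k,\qquad N\underline h(x_k)\le z_k\le Nh(x_k),\qquad x_n\in\mathbb X_f .\tag{3}$$
The first constraint is the strict dissipation inequality. Let $W_n(x,z)$ be the maximum of $\sum_{k<n}g_k-V_f(x_n)$ over all plans. For $n=N$ this is the optimisation problem of [4], written as a maximisation.

**Assumption 5.** The terminal set $\mathbb X_f\ni x^s$ is compact, $V_f$ is continuous, and $\underline h=0$ on $\mathbb X_f$. For each $x\in\mathbb X_f$ there is an admissible input $u=\kappa_f(x)$ with
$$f(x,u)\in\mathbb X_f,\qquad V_f(f(x,u))-V_f(x)\le g(x,u),\qquad d(x,u)\le0 .$$
Moreover, some $(x',u')\in\mathbb Z$ has $h(x')>0$ and $f(x',u')\in\mathbb X_f$.

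For $\mathbb X_f=\{x^s\}$, only the last sentence is a restriction. Assumptions 1, 2 and 5 are in force from now on, and $K\ge1$ is a common bound on $|g|$, $|d|$, $|V_f|$ and $|\lambda|$.

The final level of a plan can always be lowered to zero. Appending $\kappa_f$ at level zero shows that
$$W_{n+1}\ge W_n .\tag{4}$$

At the *update times* $t=0,M,2M,\dots$, where $M<N$, the controller selects any optimal plan of length $N$ from $\xi_t=(x_t,z_t)$. It applies the first $M$ inputs and levels. The scheme of [4] is the case $M=1$. Recursive feasibility follows from (4).

Put $G_t=\sum_{k<t}g_k$ and $\Delta=W_N-W_{N-M}\ge0$. By the principle of optimality, update times $s\le t$ satisfy
$$G_t-G_s=W_N(\xi_s)-W_N(\xi_t)+\sum_{r=s+M,\,s+2M,\dots,\,t}\Delta(\xi_r).\tag{5}$$

### 3.2 Profit bounds and feasibility of modified plans

Suppose that a part of a plan has length $n$, starts at level at most $Na$, and takes all its steps from levels above $Nb$, where $b\le a$. Its height is at least $b$ and its drain is at most $N(a-b)+K$. By Lemma 4, its profit is at most
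$$cn+N(a-b)\,p(b,c)+C .\tag{6}$$

Now consider a plan with $z_0\le Ny$ and final level zero. For $0\le v\le y\le K$, let $k(v)$ be the first index with $z_k\le Nv$. Divide $[v,y]$ into $\lceil\sqrt N\rceil$ equal intervals and apply (6) between successive first passages. Since $p(\cdot,c)$ is monotone with values in $[0,1]$,
$$\sum_{k<k(v)}g_k\le c\,k(v)+N\int_v^yp(s,c)\,ds+C\sqrt N .\tag{7}$$

For lower bounds we will cut and paste plans. The next lemma restores feasibility afterwards.

**Lemma 6.** Let $N$ be sufficiently large, $n\ge m$ and $mK\le z\le Nh(x)$. Then $W_n(x,z)\ge-C$.

Further, let $(x_k,u_k,z_k)_{k<n'}$, with $1\le n'\le n$, be any sequence such that $(x_0,z_0)=(x,z)$, $(x_k,u_k)\in\mathbb Z$ and $z_k\le Nh(x_k)$. Put $z_{n'}=0$. Let $J$ be the number of *breaks*, that is, of indices $k<n'-1$ with $x_{k+1}\ne f(x_k,u_k)$. Let $\delta=\sum_{k<n'}(z_{k+1}-z_k+d_k)^+$ be the *overdraft*. Then
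$$W_n(x,z)\ge\sum_{k<n'}g_k-\delta-C(J+1).$$

**Proof.** Take $(x',u')$ from Assumption 5, and let $N$ satisfy $Nh(x')\ge mK$. Assumption 2 gives a trajectory of length $m$ from $x$ to $\mathbb X_f$ with height at least $mK/N$. It admits the levels $z,(m-1)K,\dots,0$. Together with (4), this proves the first claim.

At a break $k$, replace entries $k$ and $k+1$ by the trajectory from $x_k$ to $f(x_{k+1},u_{k+1})$ of Assumption 2. Give its first entry the level $z_k$ and its other entries the level $\min\{z_k,z_{k+1}\}$. The upper bounds on the levels still hold, and there is one break fewer. The length grows by at most $m$, the profit falls by at most $(m+2)K$, and the overdraft grows by at most $(m+2)K$. After $J$ such operations we have a trajectory of length $n''\le n+mJ$ with overdraft $\delta''\le\delta+CJ$.

Subtract from each level the overdraft accumulated before it. The new levels satisfy $z'_{k+1}\le z'_k-d_k$ and $z'_{n''}=-\delta''$. Let $j\le\min\{n''-1,n-m\}$ be the largest index with $z'_0,\dots,z'_j\ge mK$. Follow the trajectory to $(x_j,z'_j)$ and apply the first claim there. This gives a plan of length $n$.

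If $j=\min\{n''-1,n-m\}$, at most $m(J+1)$ steps have been dropped. Otherwise $z'_{j+1}<mK$, and $g\le d$ bounds the dropped profit by
$$K+z'_{j+1}-z'_{n''}\le(m+1)K+\delta''.$$
In both cases the claim follows. ∎

## 4 Closed-loop analysis and performance

By (5), the closed-loop profit is determined by $W_N$ and $\Delta$. We estimate these first and then derive the transient.

### 4.1 The value of additional horizon

**Proposition 7.** Let $\tau,y>0$ and $0<c<\hat c_\tau(y)$. There are $M_0,\beta>0$ such that
$$W_{n+M}(x,z)\ge W_n(x,z)+cM$$
whenever $M_0\le M\le\beta N$, $m\le n\le\tau N$ and $Ny\le z\le Nh(x)$.

**Proof.** We replace pieces of an optimal plan by cycles that use the same storage more slowly. A large $M_0$ forces $N$ to be large, so a plan exists by Lemma 6.

Fix $c<c_1<c_2=\hat c_\tau(y)$. Since $c_1$ is not a minimiser in (1), there is $\eta>0$ with
$$\int_0^y\big[p(v,c_1)-p(v,c_2)\big]dv=(c_2-c_1)(\tau+4\eta y).$$
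Choose $\varepsilon>0$ with $(1+y)\varepsilon\le(c_2-c_1)\eta y$ and $c_1-2\varepsilon/\eta>c$.

*Choice of cycles.* By monotonicity, there are finitely many disjoint intervals $[b_i,a_i]\subset(0,y)$ such that $p(\cdot,c_1)$ is positive and varies by at most $\varepsilon/2$ on each, and has integral at most $\varepsilon$ over the rest of $[0,y]$. Choose cycles $\gamma_i$ with $h(\gamma_i)\ge a_i$, $g(\gamma_i)>c_1$ and
$$q_i:=\frac{g(\gamma_i)-c_1}{d(\gamma_i)}\ge p(b_i,c_1)-\varepsilon .$$
On $[b_i,a_i]$ we have $p(v,c_2)\ge q_i-(c_2-c_1)/d(\gamma_i)$. Substitution in the integral gives
$$\sum_i\frac{a_i-b_i}{d(\gamma_i)}\ge\tau+3\eta y .\tag{8}$$

*Replacement of a block.* Take an optimal plan of length $n$ with final level zero. Cut each interval $[Nb_i,Na_i]$ into bands of a width $L$ to be chosen, and discard the remainder. To band $j$, say $[b,b+L]\subseteq[Nb_i,Na_i]$, associate the block of steps that starts at the first level $\le b+L$ and stops just before the first level $\le b$. The blocks are disjoint, may be empty, and do not contain step $0$.

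Let $n_j$ be the length of block $j$, and put
$$e_j=L/d(\gamma_i)-n_j\le L/c_1 .$$
By (6), the block earns at most $c_1n_j+p(b_i,c_1)L+C$.

Let $P$ be the length of $\gamma_i$, and require $L\ge PK$. Replace the block by $\lfloor L/(P\,d(\gamma_i))\rfloor$ laps of $\gamma_i$. Start at level $b+L-PK$ and subtract the drain exactly at each step. These levels never exceed $b+L\le Nh(\gamma_i)$, and they end at or above $b-PK$.

Entering the laps from an original step creates no overdraft, since that step has level above $b+L$. The level following the laps is at most $b$, whichever other blocks are replaced. So the replacement creates at most two breaks and overdraft at most $PK$, and it adds at most $e_j$ steps. The laps earn at least $q_iL+c_1L/d(\gamma_i)-PK$.

After the charges in Lemma 6, the gain is therefore at least $c_1e_j-\varepsilon L-C'$, where $C'$ is independent of $L$ and $N$. Fix $L$ with $C'\le\varepsilon L$. Call a band *good* if $e_j\ge\eta L$. A good band gains at least $(c_1-2\varepsilon/\eta)e_j$.

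*Counting.* By (8) and $\sum_jn_j\le\tau N$, we have $\sum_je_j\ge2\eta yN$ for large $N$. There are at most $yN/L$ bands, so the good ones contribute at least $\eta yN$ to this sum.

Set $\beta=\eta y$. For $M\le\beta N$, select good bands whose $e_j$ sum to a number in $[M-L/c_1,M]$, and replace their blocks. Lemma 6 gives
$$W_{n+M}(x,z)\ge W_n(x,z)+(c_1-2\varepsilon/\eta)(M-L/c_1)-C .$$
This proves the claim for $M_0$ large. ∎

**Proposition 8.** If $0\le y\le K$ and $z\le Ny$, then $W_N(x,z)\le Nw(y)+C\sqrt N$. For fixed $y>0$, we have $W_N(x,z)\ge Nw(y)-o(N)$ uniformly over $Ny\le z\le Nh(x)$.

**Proof.** Use (7) with $v=0$ and $c=\hat c(y)$. The steps from $k(0)$ onwards have nonpositive total drain, and hence nonpositive total profit. This proves the upper bound.

For the lower bound, fix an integer $I\ge2$. Start from $W_{\lfloor N/I\rfloor}\ge-C$. Apply Proposition 7 repeatedly with $M=\lfloor\sqrt N\rfloor$, taking $\tau=i/I$ for lengths between $(i-1)N/I$ and $iN/I$. Use (4) for leftover steps and whenever $\hat c_\tau(y)=0$. This gives
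$$\frac{W_N(x,z)}N\ge\frac1I\sum_{i=2}^I\hat c_{i/I}(y)-o(1).$$
By (1), $w_\tau$ is nondecreasing in $\tau$, $w_\tau\le K\tau$, and $w_{(i+1)/I}-w_{i/I}\le\hat c_{i/I}/I$. The right-hand side is thus at least $w(y)-2K/I-o(1)$. Let $I\to\infty$. ∎

Proposition 7 needs $M$ large, to absorb the cost of joining trajectories. For fixed $M$, that cost must tend to zero. The following assumption ensures this.

**Assumption 9.** There are a positive multiple $m'$ of $M$ and cycles $\gamma_c$, $0<c\le g^*$, of length $M$ and positive height. They depend continuously on $c$, and $d(\gamma_c)$ is strictly increasing. For each $c$:

(i) There is a continuous $S:\mathbb X\to\mathbb R$ such that, on $\mathbb Z$,
$$r_c(x,u):=c+p(0,c)\,d(x,u)-g(x,u)+S(x)-S(f(x,u))\ge0 .$$
A trajectory of length at least $m'$ has $r_c\equiv0$ if and only if it runs along $\gamma_c$.

(ii) For each phase of $\gamma_c$ and each $\varepsilon>0$, any two states sufficiently close to the state at that phase are joined by a trajectory of length $m'$ whose states and inputs are within $\varepsilon$ of the corresponding segment of $\gamma_c$.

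These are strict dissipativity and local controllability conditions, of the kind used in [11], for the weighted costs $(1-p)\ell+p\rho$.

**Proposition 10.** Suppose that either

- **(A)** $M\to\infty$ and $M/N\to0$, or
- **(B)** $M$ is fixed and Assumption 9 holds.

Let $y>0$ and $c'<\hat c(y)$. Then, for all large $N$, $\Delta(x,z)\ge c'M$ whenever $Ny\le z\le Nh(x)$.

**Proof.** By (4) we may assume $c'>0$. Case (A) follows from Proposition 7.

In case (B), suppose that the claim fails along a sequence with $N\to\infty$ and $z/N\to y'\ge y$. Put $c=\hat c(y')>c'$, $p=p(0,c)$ and $n=N-M$. Since $\Delta<c'M$, Proposition 8 gives $W_n(x,z)\ge Nw(y')-o(N)$. Take an optimal plan of length $n$ and replace $z_k$ by $\min\{z_k,K(n-k)\}$ for $k\ge1$. This preserves (3).

*Locating a window.* By (i), $g(\gamma_c)=c+p\,d(\gamma_c)$. Hence $d(\gamma_c)>0$, and $p(v,c)=p$ for $0\le v\le h(\gamma_c)$. Fix $0<\eta<\min\{y',h(\gamma_c)\}$. By (7), the steps from $k(\eta)$ onwards earn at least $c(n-k(\eta))+Np\eta-o(N)$. They drain at most $N\eta$, so
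$$\sum_{k\ge k(\eta)}r_c(x_k,u_k)=o(N).\tag{9}$$
Since $r_c\ge0$, it follows for every $k\ge k(\eta)$ that
$$(1-p)z_k\ge(1-p)\sum_{i\ge k}d_i\ge\sum_{i\ge k}(g_i-p\,d_i)\ge c(n-k)-o(N).$$
On the stretch $\eta N/(2K)\le n-k\le\eta N/K$, the levels are therefore at most $N\eta$ and tend to infinity uniformly.

Fix $\varepsilon>0$ and a multiple $L$ of $M$. By (9), this stretch contains a window of $L+2m'$ steps on which the sum of $r_c$ tends to zero. By compactness and (i), these windows converge along a subsequence to a segment of $\gamma_c$.

*Lengthening the window.* For large $L$ there is $\tilde c<c$ with
$$(L+M)\,d(\gamma_{\tilde c})-L\,d(\gamma_c)=-\varepsilon,\tag{10}$$
and $\tilde c\to c$ as $L\to\infty$. Put $\tilde p=p(0,\tilde c)$. By (i), $g(\gamma_{\tilde c})=\tilde c+\tilde p\,d(\gamma_{\tilde c})$ and $g(\gamma_c)\le\tilde c+\tilde p\,d(\gamma_c)$. Thus
$$(L+M)\,g(\gamma_{\tilde c})-L\,g(\gamma_c)\ge M\tilde c-\varepsilon .\tag{11}$$

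Replace the window by $m'$ steps to $\gamma_{\tilde c}$, then $L+M$ steps along it, then $m'$ steps to the state at which the window ended. Take first $L$ and then $N$ large. By (ii), the transfers exist, and the changes in drain and profit are within $\varepsilon$ of the left-hand sides of (10) and (11).

The drain has therefore not increased, so the levels after the window can be kept. Inside the window, subtract the drains exactly. These levels are positive and at most $N\eta+O(1)$, while $h$ exceeds a constant larger than $\eta$. We obtain a plan of length $N$, and so $\Delta\ge M\tilde c-2\varepsilon$. For $\varepsilon$ small and $L$ large this exceeds $c'M$, a contradiction. ∎

### 4.2 Convergence speed and transient profit

Fix $(x_0,\theta_0)$ with $y_0=\lambda(\theta_0,x_0)>0$, so that $z_0=Ny_0$. By Lemma 6, the problem is feasible for large $N$. Let $T_N(v)$ be the first update time with $z_t\le Nv$.

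Where $\hat c(y)>0$, let $\sigma^-(y)\le\sigma^+(y)$ be the absolute values of the right and left derivatives of $p(y,\cdot)$ at $\hat c(y)$.

**Theorem 11.** Let Assumptions 1, 2 and 5 hold, together with (A) or (B). Let $0<v\le y_0$ satisfy $\hat c(v)>0$. Then, for any selection of optimal plans,
$$\int_v^{y_0}\sigma^-\,dy-o(1)\;\le\;\frac{T_N(v)}N\;\le\;\int_v^{y_0}\sigma^+\,dy+o(1),\tag{12}$$
$$\int_v^{y_0}(w'+\hat c\,\sigma^-)\,dy-o(1)\;\le\;\frac{G_{T_N(v)}}N\;\le\;\int_v^{y_0}(w'+\hat c\,\sigma^+)\,dy+o(1).\tag{13}$$
In particular, both quantities converge if $p(y,\cdot)$ is differentiable at $\hat c(y)$ for almost every $y\in[v,y_0]$.

Moreover, $x_t\to x^s$ and, uniformly in $t\ge T_N(v)$,
$$z_t\le Nv+o(N),\qquad G_t\ge G_{T_N(v)}-o(N),\qquad \limsup_{s\to\infty}G_s\le G_{T_N(v)}+Nv .\tag{14}$$

**Proof.** The idea is to compare the profit that (5) guarantees with the profit that Lemma 4 permits.

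For update times $t<T_N(v)$, equation (5) and Proposition 10 give $G_t\ge\hat c(v)t/2-CN$. Also $G_t\le z_0-z_t\le Ny_0$. Hence $T_N(v)=O(N)$.

For each $a\in[v,y_0]$,
$$W_N(\xi_{T_N(a)})=Nw(a)+o(N).\tag{15}$$
The upper bound, and the case $a=y_0$, follow directly from Proposition 8. For $a<y_0$, apply its lower bound at the preceding update time, where the level exceeds $Na$. By (5), one update lowers $W_N$ by at most $KM=o(N)$.

*Two inequalities.* Let $v\le b<a\le y_0$, $s=T_N(a)$ and $t=T_N(b)$. By (5), (15) and Proposition 10,
$$G_t-G_s\ge N\big(w(a)-w(b)\big)+\hat c(b)(t-s)-o(N).\tag{16}$$
If $s<t$, all levels from time $s$ to time $t-M$ exceed $Nb-KM$, which exceeds $N(2b-a)$ for large $N$. The drain between these times is at most $N(a-b)$. For each $c\ge0$, Lemma 4 gives
$$G_t-G_s\le N(a-b)\,p(2b-a,c)+c(t-s)+o(N).\tag{17}$$
This also holds if $s=t$.

*Passage to the limit.* Let $D\subset[v,y_0]$ be countable and dense, and contain both endpoints. Every subsequence has a further subsequence along which $T_N(a)/N\to T(a)$ and $G_{T_N(a)}/N\to\Gamma(a)$ for all $a\in D$. By (16), and (17) with $c=0$,
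$$0\le\hat c(v)\big(T(b)-T(a)\big)\le\Gamma(b)-\Gamma(a)\le a-b .$$
Thus $T$ and $\Gamma$ extend to Lipschitz functions on $[v,y_0]$ that vanish at $y_0$.

At almost every $y$, the functions $T$, $\Gamma$ and $w$ are differentiable, and the monotone functions $\hat c$ and $p(\cdot,c)$, for all rational $c$, are continuous. At such a point put $\sigma=-T'(y)$. Divide the limits of (16) and (17) by $a-b$, and let $b\uparrow y$ and $a\downarrow y$ in $D$. Using (2),
$$p(y,\hat c(y))+\hat c(y)\sigma\;\le\;-\Gamma'(y)\;\le\;p(y,c)+c\sigma .$$
This holds for rational $c\ge0$, and so for all $c\ge0$ by continuity.

Therefore $\hat c(y)>0$ minimises $p(y,c)+c\sigma$, which means $\sigma^-(y)\le\sigma\le\sigma^+(y)$. Taking $c=\hat c(y)$ gives $-\Gamma'=w'+\hat c\sigma$. Integration proves (12) and (13).

*The tail.* We have $g(x,u)\le0$ whenever $x=f(x,u)=x^s$. By compactness, for each $\varepsilon>0$ there is $R>0$ with
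$$g(x,u)\le\varepsilon+\tfrac R2\big(\rho(x)+\rho(f(x,u))\big)\quad\text{on }\mathbb Z .$$
Every cycle then satisfies $(1+R)g(\gamma)\le\varepsilon+R\,d(\gamma)$. Taking $c=\varepsilon/(1+R)$ in (1) gives $w(y)\le(\varepsilon+Ry)/(1+R)$, so $w(y)<y$ for all $y>0$. The convex function $y-w(y)$ vanishes at zero, and is therefore strictly increasing.

Consider the rotated value $E_t=z_t-W_N(\xi_t)$, as in [4]. By (3) and (5), at update times,
$$E_t\ge-K,\qquad E_{t+M}\le E_t-\sum_{k=t}^{t+M-1}\rho(x_k).$$
Hence $\sum_k\rho(x_k)<\infty$ and $x_t\to x^s$.

At update times $t\ge T_N(v)$ with $z_t\ge0$, Proposition 8 and (15) give
$$\frac{z_t}N-w\Big(\frac{z_t}N\Big)\le\frac{E_t}N+o(1)\le v-w(v)+o(1).$$
This yields $z_t\le Nv+o(N)$. Then (5), (15) and Proposition 8 yield the second bound in (14). Times between updates add errors of at most $KM$. The third bound follows from $G_s-G_{T_N(v)}\le Nv-N\underline h(x_s)$ and $\underline h(x_s)\to0$. ∎

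To make the result explicit, define
$$\phi_v(y)=\min_{c\ge0}\{c+y\,p(v,c)\},\qquad \phi=\phi_0 .$$
The *profit frontier* $\phi$ is the least nonnegative, nondecreasing, concave function on $[0,\infty)$ above the points $(d(\gamma),g(\gamma))$ of all profitable cycles. It does not depend on the storage functions.

**Corollary 12.** Let Assumptions 1, 2 and 5 hold, together with (A) or (B). Suppose that $\phi$ is strictly concave on $[0,y_0]$ and that
$$\phi_y(y)=\phi(y)\qquad\text{for }0<y\le y_0 .\tag{18}$$
Then $\sup_{t\le\tau N}|z_t/N-y_0e^{-t/N}|\to0$ for every $\tau>0$. Both $\liminf_tG_t$ and $\limsup_tG_t$ equal
$$N\int_0^{y_0}\frac{\phi(y)}y\,dy+o(N).\tag{19}$$

Condition (18) holds if $h\ge y_0$ on $\mathbb X$. It also holds if, for each $y$, some cycle has drain $y$, profit $\phi(y)$ and height at least $y$, since then $p(y,c)\ge(\phi(y)-c)/y$.

**Proof.** Write $\hat c=\hat c(y)$ and $p=p(y,\hat c)$. By (18) and monotonicity of the yield,
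$$\hat c+yp\ge\phi_y(y)=\phi(y)\ge w(y)\ge\hat c+yp .$$
Thus $w=\phi$ on $[0,y_0]$.

Let $0<y<y_0$. By (2) and strict concavity, the line $s\mapsto\hat c+sp$ lies above $\phi$ on $[0,y_0]$ and touches it only at $y$. Concavity extends this to $[0,\infty)$. Since $\phi(0)=0$ and $\phi$ is nondecreasing, $\hat c>0$ and $p>0$.

For $\sigma\in[\sigma^-(y),\sigma^+(y)]$, we have $p+\hat c\sigma=\min_c\{p(y,c)+c\sigma\}$. As $p>0$, this forces $\sigma>0$. Dividing by $\sigma$ gives
$$\hat c+p/\sigma=\phi_y(1/\sigma)\le\phi(1/\sigma),$$
so $1/\sigma=y$. Hence $\sigma^\pm(y)=1/y$, and $w'+\hat c\sigma^\pm=\phi(y)/y$ almost everywhere.

Now (12) gives $T_N(v)/N\to\ln(y_0/v)$. Up to time $T_N(v)-M$ the levels exceed $Nv-KM$, and from time $T_N(v)$ they obey (14). This proves the first claim. Finally, let $v\downarrow0$ in (13) and (14) to obtain (19). ∎

**Remark 13.** Under the hypotheses of Corollary 12, the decay rate of the storage is set by the horizon alone. The function $\rho$ acts through $\phi$, and so determines the profit and the range of levels where the law applies. The first plan predicts the profit $N\phi(y_0)+o(N)$. The closed loop earns strictly more to leading order, because $\phi(y)/y$ is strictly decreasing.

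**Remark 14.** Assumption 9 cannot simply be omitted from (B), because of the waiting effect found in [11]. Take $x^+=u\in\{0,1\}$, $\rho(x)=x$, $\mathbb X_f=\{0\}$, $\lambda=\theta\in[0,3]$, $y_0=3$, and
$$g(0,0)=0,\qquad g(0,1)=g(1,0)=1,\qquad g(1,1)=-1 .$$
Assumptions 1, 2 and 5 hold. We have $p(v,c)=\frac23(1-c)^+$ for $v\le3$, and so $\hat c(2)=1$. For odd $N$, it is optimal at $x=0$ to wait one step at unchanged level and then alternate. With $M=1$ the controller may wait forever, which gives $T_N(2)=\infty$.

## 5 Examples

The example of [4] is
$$x^+=(x_2+u,\,-x_1),\qquad x\in[-1,1]^2,\qquad |x_2+u|\le1,$$
with $\ell=u^2+x_1^4-\frac12x_1^2$, $x^s=0$ and $\rho=\varrho\|x\|^2$. We take $0<\varrho\le1$ and $M=1$. The storage coefficients range over $[-\nu N,\nu N]$. Put $a=(|x_1|,|x_2|)$. We consider two designs from [4].

- **Design I** uses all quadratic polynomials and $\mathbb X_f=\{0\}$. After adding a constant, $h=\nu(2+Q)$ and $\underline h=-\nu Q$, where $Q=a_1^2+a_2^2+a_1a_2+a_1+a_2$.
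- **Design II** uses quartics in $x_1$ without constant term, $\mathbb X_f=\{x_1=0\}$ and $V_f=x_2^2$. It satisfies the stability condition $\lambda(\theta,x^s)=0$. Here $h=-\underline h=\nu H(a_1)$, where $H(s)=s+s^2+s^3+s^4$.

Reversing the sign of $u$ when $x_2<0$ gives the system
$$a^+=(|a_2+u|,\,a_1),\qquad a\in[0,1]^2,\qquad |a_2+u|\le1 .$$
Plans of the two systems correspond with equal profits and levels, so it suffices to analyse this one.

Assumption 2 holds with $m=3$, using the path $a\to(1,a_1)\to(a_1',1)\to f(a',u')$. Assumption 5 is immediate for Design I. For Design II it holds with $\kappa_f=-a_2$ and the pair $((1,0),0)$.

### 5.1 Convergence speed and transient profit

Put $\mu=\frac12+2\varrho$. The steady-state $a_1=a_2=\sqrt\alpha$, $u=0$, represents an oscillation of the original plant. Its profit and drain are
$$g_\alpha=\tfrac12\alpha-\alpha^2,\qquad d_\alpha=\mu\alpha-\alpha^2 .$$
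For $0<\alpha\le\frac14$, define
$$p_\alpha=\frac{\frac12-2\alpha}{\mu-2\alpha},\qquad c_\alpha=(1-p_\alpha)\alpha^2,\qquad S(a)=-p_\alpha\varrho a_2^2 .$$
Direct expansion gives
$$c_\alpha+p_\alpha d-g+S(a)-S(a^+)=(1-p_\alpha)\big[u^2+(a_1^2-\alpha)^2\big].\tag{20}$$
Averaging over cycles shows that $p(0,c_\alpha)=p_\alpha$ and $\phi(d_\alpha)=g_\alpha$.

Both $c_\alpha$ and $d_\alpha$ increase strictly, and $c_\alpha$ covers $(0,g^*]=(0,\frac1{16}]$. The right-hand side of (20) vanishes at two consecutive steps only at the steady-state. Two small inputs join any two nearby states. Thus Assumption 9 holds with $M=1$ and $m'=2$.

The slope $\phi'(d_\alpha)=p_\alpha$ decreases strictly, so $\phi$ is strictly concave on $[0,d_{1/4}]$. Let $y_0=d_{\alpha_0}$ with $\alpha_0\le\frac14$. Corollary 12 applies whenever
$$h(\sqrt\alpha,\sqrt\alpha)\ge d_\alpha\qquad\text{for }0<\alpha\le\alpha_0 .\tag{21}$$
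Evaluating (19), the one-step controller then earns
$$N\Big(y_0-4\varrho\alpha_0+2\varrho\mu\ln\frac{\mu}{\mu-\alpha_0}\Big)+o(N).\tag{22}$$

Take the values $\varrho=0.2$ and $\nu=5/20$ used in [4], and let $\alpha_0=\frac14$, so that $y_0=0.1625$. Design I satisfies (21) because $h\ge\frac12$. To leading order it earns about $0.0797N$, whereas its first plan predicts $0.0625N$.

### 5.2 The cost of the stability condition

For the same values, Design II also satisfies (21). With $s=\sqrt\alpha$, the condition reads $1-2.6s+s^2+5s^3\ge0$. This follows from the tangent bound $5s^3\ge2.4s-0.64$. At equal initial level $y_0\le0.1625$, the stability condition therefore costs nothing to leading order.

For smaller $\nu$ it can have a cost, which Theorem 11 determines. Let $\nu>0$ and $0<\varrho\le1$ be arbitrary, and let $y_0<\min\{d_{1/4},\nu H(\frac12)\}$. Put $A(v)=\big(H^{-1}(v/\nu)\big)^2$.

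Consider a cycle of height at least $v$, and let $\alpha$ be its mean of $a_1^2$. Then $\alpha\ge A(v)$, its mean of $\rho$ is $2\varrho\alpha$, and its profit is at most $g_\alpha$ by Jensen's inequality. The yield can therefore be computed over the steady-states with $\alpha\ge A(v)$.

For $c=c_{\alpha'}$ with $\alpha'<\frac14$, the ratio $(g_\alpha-c)/d_\alpha$ increases up to $\alpha'$ and then decreases while it is positive. For $v\le y_0$, its unique constrained maximiser is $\max\{A(v),\alpha'\}$. Hence $p(v,\cdot)$ is differentiable at $c$, with derivative $-1/d_{\max\{A(v),\alpha'\}}$.

It follows that $\hat c(y)=c_{\alpha(y)}$, where $\alpha(y)\in(0,\frac14)$ solves
$$\int_0^y\frac{dv}{d_{\max\{A(v),\alpha(y)\}}}=1 .\tag{23}$$
The solution exists and is unique, since the integral decreases continuously and strictly from $+\infty$ to $y/d_{1/4}<1$.

Put $B(y)=\max\{A(y),\alpha(y)\}$. Then $\sigma^\pm(y)=1/d_{B(y)}$, and Theorem 11 gives the total profit
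$$N\int_0^{y_0}\frac{g_{B(y)}}{d_{B(y)}}\,dy+o(N).\tag{24}$$

By (23), $d_{B(y)}\ge y$, and $g_\alpha/d_\alpha$ decreases strictly in $\alpha$. So the leading term of (24) is strictly smaller than that of (22) if $d_{A(y)}>y$ for some $y\in(0,y_0)$. Otherwise (21) holds and the two agree. In this range of $y_0$, the stability condition thus reduces the leading-order profit exactly when the smallest oscillation able to hold some level $Ny<Ny_0$ drains more than $y$ per step.

## 6 Conclusion

Under the stated controllability, terminal and implementation conditions, the long-horizon transient of EMPC with parameter-varying storage functions is governed by the yield of the plant's periodic orbits. When the profit frontier is strictly concave and unobstructed by the storage limits, the storage decays at rate $1/N$ and the total profit is given by (19).

The results describe the leading order and give no error bound for a particular $N$. At corners of the yield, Theorem 11 gives bounds that need not coincide. It does not determine the time spent at levels where additional horizon has no value.
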